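# Minimax rates for model averaging when responses are missing at random given each predictor

Claude

*Autonomous unpublished manuscript*

## S1. Minimax properties of model averaging without a propensity model

This section asks whether the averaging step of Xie, Yan and Tang (2021) can do without a parametric propensity score. We observe $n$ independent copies of $(X,\delta,\delta Y)$, where $X=(X_1,\dots,X_p)^\top$ and $\delta=1$ if the response $Y$ is recorded. Their screening step assumes $Y\perp\delta\mid X_k$ for every $k$ and estimates $r_k=E(X_kY)$ by one-dimensional smoothing. Their averaging step reweights by a fitted sparse parametric propensity score.

The screening assumption already identifies the best linear predictors. Indeed, with $\Sigma=E(XX^\top)$,
$$E(Y-\theta^\top X)^2=EY^2-2\theta^\top r+\theta^\top\Sigma\theta .$$
We determine what it costs to drop the parametric model, for bounded data with smooth marginal regressions and propensities. Each $r_k$ remains estimable at rate $n^{-1/2}$, but the fast rates of model averaging are lost. Theorem S1.1 treats averages of group models, and Theorem S2.1 treats the $p$ marginal regressions.

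Fix $\nu\ge1$ and a constant $L$, large enough in terms of $\nu$. Put $\ell=\lceil\nu\rceil-1$. Let $\mathcal H$ be the set of functions on $[-L,L]$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$, the last being $(\nu-\ell)$-Hölder with constant $L$. We write $\|\cdot\|$ for the $L^2(P)$ norm and $|\cdot|_2$ for the Euclidean norm. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $\nu$ and $L$.

**Assumption S1.** $|Y|\le1$, $EX_k=0$ and $EX_k^2=1$. The density $f_k$ of $X_k$ lies in $[1/L,L]$ on an interval $\mathcal X_k\subset[-L,L]$ and vanishes elsewhere.

**Assumption S2.** $Y\perp\delta\mid X_k$ for every $k$. The functions $m_k(x)=E(Y\mid X_k=x)$ and $\pi_k(x)=\Pr(\delta=1\mid X_k=x)$ have versions in $\mathcal H$, with $1/L\le\pi_k\le1$.

These are bounded versions of the conditions used for screening by Xie, Yan and Tang (2021). Their bandwidth condition $\sqrt nh^2\to0$ corresponds to $\nu=2$. For $\nu\ge2$, all our examples also satisfy their density and tail conditions (their Assumptions S5 and S7).

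**Assumption S3.** $Y\perp\delta\mid X$ and $\Pr(\delta=1\mid X)\ge1/L$.

Assumption S3 is their joint missing-at-random condition with only the parametric form removed. Our upper bounds do not use it, and our lower bounds hold in spite of it.

**Assumption S4.** The predictors are partitioned into fixed groups $\mathcal G_1,\dots,\mathcal G_S$. The covariance matrix $\Sigma_s$ of each group has eigenvalues in $[1/L,L]$.

Different groups may be strongly collinear, and the lower bound exploits this. Let $\mu(X)=E(Y\mid X)$ and $R(f)=\|\mu(X)-f(X)\|^2$. Let $\mu_s$ be the population least squares fit of $Y$ on group $s$. With the weight set of Ando and Li (2014), define
$$R_{\rm av}=\min_{\omega\in[0,1]^S}R\Big(\sum_s\omega_s\mu_s\Big).$$
A *rule* $\hat\mu$ is any data-dependent function of $X$, linear or not. It may depend on $\nu$ and $L$.

**Theorem S1.1.** *There is an absolute constant $p_0$ with the following property. If $p_0\le p\le n$ and no group has more than $2p/3$ members, then*
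$$\inf_{\hat\mu}\sup_P\{ER(\hat\mu)-R_{\rm av}\}\asymp\sqrt{p/n},$$
*where $P$ ranges over the laws satisfying Assumptions S1–S4. The upper bound is attained by a linear rule and needs neither Assumption S3 nor the restriction on group sizes. The lower bound already holds over laws with $R_{\rm av}\asymp\sqrt{p/n}$.*

With complete bounded data, the rule of Forster and Warmuth (2002) has regret $O(p/n)$ against all linear functions; see Vaškevičius and Zhivotovskiy (2023). The same holds for a known propensity $\pi(X)\ge1/L$, by using the response $\delta Y/\pi(X)$. Removing the propensity model thus replaces this rate by its square root, for every $\nu\geq 1$.

Theorem S1.1 also locates the threshold for asymptotic optimality. One rule satisfies $ER(\hat\mu)\le\{1+o(1)\}R_{\rm av}$ whenever $nR_{\rm av}\gg\sqrt{np}$. Every rule has $ER(\hat\mu)\ge(1+c)R_{\rm av}$ for some law with $nR_{\rm av}\asymp\sqrt{np}$.

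For signals of constant order, Xie, Yan and Tang (2021) require their analogue of $nR_{\rm av}$ to exceed $S^{2+1/G}\sqrt n$ in order, where $G$ is a moment index. A guarantee under that condition therefore needs no propensity model if $p=O(S^4)$. It cannot be obtained from Assumptions S1–S4 if $S$ is fixed and $p\to\infty$. This comparison concerns orders only: their loss is weighted and in-sample, and their candidates are fitted to the data.

## S2. Minimax properties of aggregating the marginal regressions

A more modest goal is to predict as well as the variable that screening should rank first. Define
$$R_{\rm one}=\min_{k\le p}\ \min_{b\in\mathbb R}R(bX_k).$$
With complete data, the optimal regret against the best of $p$ bounded candidates is of order $(\log p)/n$ (Tsybakov, 2003; Lecué and Rigollet, 2014). The closest result with unobserved outcomes that we know is that of Lan and Syrgkanis (2024). They obtain $(\log p)/n$ plus the squared bias of one doubly robust pseudo-response shared by all candidates. In our setting each candidate comes with its own adjustment variable, and the rate is different.

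**Theorem S2.1.** *If $4\le p\le e^n$, then*
$$\inf_{\hat\mu}\sup_P\{ER(\hat\mu)-R_{\rm one}\}\asymp\Delta_{n,p}:=\min\left\{\Big(\frac{\log p}{n}\Big)^{\frac{\nu+1}{\nu+2}},\ n^{-\frac{2\nu+2}{2\nu+5}}\right\}+\frac{\log p}{n},$$
*where $P$ ranges over the laws satisfying Assumptions S1–S3. The upper bound is attained by a convex combination of estimated marginal regressions and does not need Assumption S3.*

The rate has three regimes, and in the middle one it does not depend on $p$. For $\nu=2$ they are as follows.

| Dimension | Minimax regret |
|---|---|
| $\log p\le n^{1/9}$ | $(\log p/n)^{3/4}$ |
| $n^{1/9}\le\log p\le n^{1/3}$ | $n^{-2/3}$ |
| $n^{1/3}\le\log p\le n$ | $(\log p)/n$ |

Even with four predictors, no finite smoothness restores the rate $1/n$.

The reason is that the estimates of $r_j$ and $r_k$ adjust for different variables. When $\|X_j-X_k\|=\eta$, their influence functions can differ by $\eta^{\nu/(\nu+1)}$ rather than $\eta$. This exponent acts like the margin exponent of Mammen and Tsybakov (1999). The plateau occurs because the excess difference comes from univariate smooth functions, whose complexity does not grow with $p$.

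## S3. Proofs of the theorems

For the upper bounds we assume $3n$ observations, split into three equal parts. This changes only constants. Let $\mathbb P_n$ be the empirical measure of the part in use, and let $\mathbb G=\mathbb P_n-P$. For any $M$ functions $h$ bounded by $C$, Bernstein's inequality and a union bound give a random variable $\Gamma\ge0$ such that
$$|\mathbb Gh|\le\|h\|\Gamma^{1/2}+\Gamma\ \text{ for all these }h,\qquad \Pr\{\Gamma>C(\log 2M+t)/n\}\le e^{-t}.\tag{S3.1}$$

Following Robins, Rotnitzky and Zhao (1994), define
$$\Phi_k(x)=x\left[m_k(x)+\frac{\delta\{Y-m_k(x)\}}{\pi_k(x)}\right],\qquad\phi_k=\Phi_k(X_k),$$
so that $E\phi_k=r_k$.

Put $\epsilon_n=n^{-\nu/(2\nu+1)}$. The set $\mathcal H$ and its subset $\{h:1/L\le h\le1\}$ have $\epsilon_n$-nets in supremum norm of log-cardinality at most $C\epsilon_n^{-1/\nu}=Cn\epsilon_n^2$ (Kolmogorov and Tikhomirov, 1961). On the first part of the sample, let $\hat m_k$ and $\hat\pi_k$ minimize $\mathbb P_n[\delta\{Y-h(X_k)\}^2]$ and $\mathbb P_n\{\delta-h(X_k)\}^2$ over the respective nets. Let $\hat\phi_k$ be the plug-in version of $\phi_k$, and let $\hat r_k=\mathbb P_n\hat\phi_k$, computed on another part.

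**Lemma 1.** *Under Assumptions S1 and S2, the remainder $e_k=\hat r_k-r_k-\mathbb G\phi_k$ satisfies $E\max_k|e_k|\le C\{\epsilon_n^2+(\log p)/n\}$. Moreover, $E(\hat r_k-r_k)^2\le C/n$.*

**Proof.** The excess loss $\delta[\{Y-h(X_k)\}^2-\{Y-m_k(X_k)\}^2]$ is bounded. Its mean is $E\{\pi_k(h-m_k)^2(X_k)\}$, and its second moment is at most $C$ times that mean. The excess loss for $\pi_k$ behaves in the same way. Hence (S3.1) gives, with probability at least $1-2e^{-t}$,
$$\|\hat m_k-m_k\|^2+\|\hat\pi_k-\pi_k\|^2\le C(\epsilon_n^2+t/n).$$
Now
$$e_k=P\{X_k(\hat m_k-m_k)(1-\pi_k/\hat\pi_k)\}+\mathbb G(\hat\phi_k-\phi_k).$$
Apply Cauchy–Schwarz to the first term and (S3.1), conditionally, to the second. This gives $|e_k|\le C(\epsilon_n^2+t/n)$ with probability at least $1-3e^{-t}$. Both claims follow by integration. ∎

The lower bounds use two further lemmas. For a finite family $\{P_\sigma\}$, the *Bayes regret* is the smallest regret achievable on average over $\sigma$. The next lemma uses the fine-partition device of Robins and Ritov (1997).

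**Lemma 2.** *Let $\{P_\sigma\}$ be a finite family of laws with $p-2$ predictors that satisfy Assumptions S1 and S2. Suppose that $Y\in\{-1,1\}$ and*
$$Y\perp\delta,\qquad \tfrac14\le\Pr(\delta=1\mid X)\le\tfrac34,\qquad|E(Y\mid X,\delta)|\le\tfrac15.\tag{S3.2}$$
*These laws have extensions by two predictors that satisfy Assumptions S1–S3 and have the following properties.*

*(i) The new predictors are independent, and each is independent of $(X,\delta,Y)$.*

*(ii) The regression function is $\mu=E_\sigma(Y\mid X)+8H\operatorname{cov}_\sigma(Y,\delta\mid X)$, where $H$ is a fair sign independent of $X$.*

*(iii) For either benchmark, the minimax regret over the extensions is at least the Bayes regret of $\{P_\sigma\}$.*

**Proof.** Let $A_1,A_2$ be uniform on $[-\sqrt3,\sqrt3]$, independent of each other and of $X$. Let $\zeta$ be a sign function that is constant on each of $N$ equal subintervals of $[0,\sqrt3]$. Put $H=\zeta(|A_1|)\operatorname{sign}(A_1A_2)$.

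Given $(X,A_1,A_2)$, draw $\delta$ and $Y$ independently, with means $\Pr_\sigma(\delta=1\mid X)+H/8$ and $\mu$ as in (ii). These are valid means, since (S3.2) gives $|\operatorname{cov}_\sigma(Y,\delta\mid X)|\le1/10$. Averaging over $H$ returns $P_\sigma$. As $H$ is independent of $(X,A_1)$ and also of $(X,A_2)$, we obtain (i) and Assumptions S1–S3. By (i), the prediction errors of both benchmarks are unchanged.

Now choose the $N$ values of $\zeta$ as independent fair signs. Except with probability $(n+1)^2/N$, the sample units and the test unit have $|A_1|$ in distinct subintervals. Their signs $H$ are then independent of each other and of all predictors. The mixture is therefore within total variation distance $(n+1)^2/N$ of the experiment in which $(A_1,A_2)$ is pure noise. Clipping a rule to $[-1,1]$ can only improve it, so the loss is bounded. Letting $N\to\infty$ proves (iii). ∎

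**Lemma 3.** *Let $\sigma$ be uniform on $\{-1,1\}^t$, and let $Y\in\{-1,1\}$. Suppose that $X$ is a function of a variable $\Lambda$, that the law of $(\Lambda,\delta)$ is free of $\sigma$, and that $|E_\sigma(Y\mid\Lambda,\delta)|\le1/5$. Suppose that $E_\sigma(Y\mid\Lambda,\delta=1)$ varies with $\sigma$ by at most $C\tau$, and that*
$$E_\sigma(Y\mid\Lambda)=\mu^\circ+\sum_{i\le t}\sigma_iB_i,$$
*where the $B_i$ have disjoint supports and $\|B_i\|^2\le C\eta^2/t$. Then, on average over $\sigma$, every rule satisfies*
$$E(Y-\hat\mu)^2\ge E(Y-\mu^\circ)^2-C\eta^2n\tau^2/t.$$

**Proof.** Reveal $\Lambda$ for every unit. The best rule is then $\mu^\circ+\sum_i\bar\sigma_iB_i$, where $\bar\sigma_i=E(\sigma_i\mid\text{data})$. It improves on $\mu^\circ$ by $\sum_i\|B_i\|^2E\bar\sigma_i^2$. Let $I$ denote mutual information. Pinsker's inequality and the independence of the $\sigma_i$ give
$$\sum_iE\bar\sigma_i^2\le2\sum_iI(\sigma_i;\text{data})\le2I(\sigma;\text{data})\le Cn\tau^2.$$
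The last step bounds $I$ by the largest Kullback–Leibler divergence between two of the data laws. ∎

In both constructions below, $\delta$ is a fair coin and $Y=\pm1$. For a given predictor $X_k$, write
$$g_d(x)\,dx=\Pr(X_k\in dx\mid\delta=d),\qquad w_d(x)\,dx=E(Y;X_k\in dx\mid\delta=d).$$
Then $Y\perp\delta\mid X_k$ is equivalent to
$$w_0/g_0=w_1/g_1.\tag{S3.3}$$
In that case $m_k=w_1/g_1$ and $\pi_k=g_1/(g_0+g_1)$.

For a step $\kappa>0$, put
$$\bar a(x)=\tfrac12\{a(x-\kappa)+a(x+\kappa)\},\qquad\nabla a(x)=\tfrac12\{a(x-\kappa)-a(x+\kappa)\}.$$
Suppose $U$ has density $h$, $V$ is an independent fair sign, $\varsigma=\pm1$ and $Z=U+\varsigma\kappa V$. Then
$$E\{a(U);Z\in dx\}=\overline{ah}\,dx,\qquad E\{Va(U);Z\in dx\}=\varsigma\nabla(ah)\,dx.\tag{S3.4}$$

Each predictor we construct is centered, with variance between two positive constants. We divide it by its standard deviation at the end, which changes neither benchmark. Unused predictors are independent uniform noise, and they satisfy Assumption S2 because $Y\perp\delta$.

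**Proof of Theorem S1.1.**

*Upper bound.* Let $\beta_s$ be the coefficient vector of $\mu_s$, let $\omega$ be optimal, and put $\theta^*=(\omega_s\beta_s)_{s\le S}$. Shrinking $\omega$ toward zero cannot help. Therefore $\|\theta^{*\top}X\|^2\le\theta^{*\top}r\le\|\theta^{*\top}X\|$, and
$$1\ge\theta^{*\top}r=\sum_s\omega_s\beta_s^\top\Sigma_s\beta_s\ge|\theta^*|_2^2/L.$$

We use a surrogate for $r$, as in Loh and Wainwright (2012), together with the gradient argument of Srebro, Sridharan and Tewari (2010). Compute $\hat r$ from the first two parts and clip its entries to $[-1,1]$. Let $X^{(1)},\dots,X^{(n)}$ be the predictor vectors of the third part. Start from $\theta_1=0$, and let $\theta_{i+1}$ be the projection of $\theta_i-\gamma D_i$ on $\{|\theta|_2^2\le L\}$, where
$$D_i=X^{(i)}X^{(i)\top}\theta_i-\hat r,\qquad\gamma=1/(8L^2\sqrt{np}).$$
Expanding $|\theta_{i+1}-\theta^*|_2^2$ and summing gives
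$$2\sum_iD_i^\top(\theta_i-\theta^*)\le L/\gamma+\gamma\sum_i|D_i|_2^2.$$

Put $\mathcal E(\theta)=R(\theta^\top X)-R_{\rm av}$. Convexity gives $\mathcal E(\theta)\le2(\Sigma\theta-r)^\top(\theta-\theta^*)$. Also $\theta^\top\Sigma\theta\le2\mathcal E(\theta)+4$, so $E|D_i|_2^2\le4L^2pE\mathcal E(\theta_i)+Cp$. Thus $\bar{\mathcal E}=n^{-1}\sum_iE\mathcal E(\theta_i)$ satisfies
$$(1-4L^2\gamma p)\,\bar{\mathcal E}\le L/(\gamma n)+C\gamma p+4\sqrt L\,E|\hat r-r|_2\le C\sqrt{p/n},$$
by Lemma 1. Since $4L^2\gamma p\le1/2$, the averaged iterate attains the bound.

*Lower bound: construction.* Divide the groups into two families, each containing at least $p/3$ predictors. Choose a multiple $q$ of 3 in $[p/4,p/3-1]$; for large $p_0$ we have $q\ge42^2$. Select a set $\mathcal A$ of $q$ indices from one family and a set $\mathcal B$ of $q$ indices from the other. For a small constant $c_0$, put
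$$\eta=c_0(p/n)^{1/4},\qquad\kappa=3\eta/\sqrt q\le1/16,\qquad\tau=\kappa\eta.$$

Let $h$ be a smooth density supported in $(-1,1)$ and equal to a constant $h_0>0$ on $[-1/2,1/2]$. Let $\psi\ge0$ be smooth, nonzero and supported in $(-1/8,1/8)$. Put $\chi=\nabla\psi/\kappa$ and $y=\epsilon_0\eta\bar\psi$, with $\epsilon_0$ defined below.

Let $N$ be a triple of uniform variables on $[-21,21]$ that sum to zero. One is obtained by projecting a uniform point of the sphere of radius 21 on three coplanar directions at angles of $120^\circ$.

Draw independently $\delta$, $N$, $U\sim h$ and $T$ uniform on $\{0,1,2,3\}$. Given these, let $V$ be a fair sign, except that it has mean $1/2$ when $T=2$ and $\delta=0$. Put $z=U(1,-\frac12,-\frac12)$. For a triple $v$, let $[v]$ be a uniformly random arrangement of $q/3$ copies of $v$. Let $\Lambda$ collect all the variables other than $\delta$ and $Y$. For $\sigma=\pm1$ and a small constant $b$, define $P_\sigma$ as follows.

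| $T$ | $X_{\mathcal A}$ | $X_{\mathcal B}$ | $E_\sigma(Y\mid\Lambda,\delta)$ |
|---|---|---|---|
| 0 | $[N]$ | $[N]$ | $0$ |
| 1 | $[z]+42Vq^{-1/2}\mathbf 1$ | equal to $X_{\mathcal A}$ | $42bV$ |
| 2 | $[z+V(8,12,-20)]$ | $[N]$ | $0$ |
| 3 | $[z+(8+\kappa V,-4,-4)]$ | $[N]$ | $\sigma\{\tau\chi(U)+(1-\delta)Vy(U)\}$ |

*Verification of the assumptions.* Since $\int\chi h=0$, we have $E(Y\mid\delta)=0$. For $k\in\mathcal B$ we have $g_0=g_1$ and $w_0=w_1$.

For $k\in\mathcal A$, the functions $w_d$ vanish outside
$$(-2,2)\cup(-4.5,-3.5)\cup(7.75,8.25).$$
On the first two intervals, $g_0=g_1$ and $w_0=w_1$. On the third,
$$g_1=\frac1{168}+\frac{h_0}8,\qquad g_0=g_1+\frac{h_0}{48}=:(1+\epsilon_0)g_1.$$
There (S3.4) gives
$$w_1(8+x)=\frac{\sigma h_0\eta}{12}\nabla\bar\psi(x),\qquad w_0(8+x)=w_1(8+x)+\frac{\sigma h_0}{12}\nabla y(x)=(1+\epsilon_0)w_1(8+x).$$
So (S3.3) holds for every $k$.

On $[-21,21]$ we have $g_d\ge1/168$, and each derivative of $g_d$ and $w_d$ is bounded uniformly in $n$ and $p$. Near the endpoints, $m_k=0$ and $\pi_k=1/2$. Also $\Pr(\delta=1\mid\Lambda)\in[2/5,2/3]$. Hence Assumptions S1 and S2 and (S3.2) hold if $b\le1/210$ and $c_0$ is small.

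Put $Z_{\mathcal A}=q^{-1/2}\sum_{k\in\mathcal A}X_k$, and define $Z_{\mathcal B}$ likewise. Then
$$Z_{\mathcal B}=42V1_{\{T=1\}},\qquad Z_{\mathcal A}=Z_{\mathcal B}+\eta V1_{\{T=3\}}.$$
Within either set the predictors are exchangeable, and so they are centered. Let $jv_j$ be the variance of a sum of $j$ of them. The function $v_j$ is affine in $j$, and $36\le v_1\le441\le v_q\le442$. Their common correlation thus lies in $[0,12/(q-1)]$. No group meets both sets, so Assumption S4 holds.

*The regret.* Lemma 3 applies with $t=1$ and
$$\mu^\circ=bZ_{\mathcal B},\qquad B_1=1_{\{T=3\}}\{\tau\chi(U)+Vy(U)/2\}.$$
We have $E(B_1Z_{\mathcal A})=c_1\eta^2$, where $c_1=\epsilon_0h_0\int\psi/8$. Fix $b=\min(c_1,1/210)$. Let $Z=Z_{\mathcal A}$ if $\sigma=1$ and $Z=Z_{\mathcal B}$ if $\sigma=-1$. In both cases $E(YZ)\ge bEZ^2$.

Consider a group containing $j\ge1$ members of the corresponding set. Its fit gives each of them the coefficient
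$$E(YX_k)/v_j\ge E(YX_k)/v_q\ge b/\sqrt q,$$
and gives zero to its other members. Therefore $bZ$ is an average of group fits with weights in $[0,1]$. It equals $\mu^\circ$ when $\sigma=-1$. When $\sigma=1$,
$$E(Y-bZ)^2-E(Y-\mu^\circ)^2=b^2\eta^2/4-2bc_1\eta^2\le-b^2\eta^2.$$
Since $n\tau^2\le36c_0^4$, Lemma 3 bounds the Bayes regret below by $(b^2/2-Cc_0^4)\eta^2$. Choosing $c_0$ small and applying Lemma 2 gives the lower bound $c\sqrt{p/n}$.

It remains to find the order of $R_{\rm av}$. Since $E(Y\mid X,\delta)=bZ_{\mathcal B}+O(\eta)$, Lemma 2(ii) gives $R_{\rm av}\le C\eta^2$. On $\{T=3\}=\{Z_{\mathcal A}\ne Z_{\mathcal B}\}$, the vector $X$ determines $(U,V)$, and $\operatorname{cov}(Y,\delta\mid X)=-\sigma Vy(U)/4$. The term of $\mu$ containing $H$ is orthogonal to every group fit. Hence $R_{\rm av}\ge Ey(U)^2\ge c\eta^2$. ∎

The next lemma bounds the change in a conditional mean when the conditioning variable is perturbed. Put $\alpha=\nu/(\nu+1)$.

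**Lemma 4.** *Let $Z_1,Z_2$ satisfy the conditions on predictors in Assumption S1, and let $\mathcal J$ be the union of their supports. If $|W|\le1$ and $E(W\mid Z_i)=a_i(Z_i)$ with $a_1,a_2\in\mathcal H$, then*
$$\|a_1-a_2\|_{L^2(\mathcal J)}\le C\|Z_1-Z_2\|^\alpha.$$

**Proof.** Both supports contain zero, so $\mathcal J$ is an interval. Put $D=a_1-a_2$, $u=\|D\|_{L^2(\mathcal J)}\le C$ and $\eta=\|Z_1-Z_2\|$. We may assume $u>0$.

Partition $\mathcal J$ into intervals of length $h\asymp u^{1/\nu}$. On each, a Taylor polynomial approximates $D$ within $Ch^\nu$ and $D'$ within $Ch^{\nu-1}$. Equivalence of norms on polynomials gives the interpolation inequality
$$\|D'\|_{L^2(\mathcal J)}\le C(u/h+h^{\nu-1})\le Cu^{1-1/\nu}.$$

The definitions of $a_1$ and $a_2$ imply
$$ED(Z_1)^2=E[\{D(Z_1)-D(Z_2)\}\{W-a_2(Z_2)\}]+E[D(Z_1)\{a_2(Z_2)-a_2(Z_1)\}].$$
The second term is at most $C\eta u$, because $a_2$ is Lipschitz. For the first, let $\mathcal M$ be the uncentered Hardy–Littlewood maximal function of $D'1_{\mathcal J}$. Then $|D(Z_1)-D(Z_2)|\le|Z_1-Z_2|\,\mathcal M(Z_1)$. The $L^2$ maximal inequality and the density bound show that the first term is at most $C\eta\|D'\|_{L^2(\mathcal J)}$.

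The same bounds hold for $ED(Z_2)^2$. Adding them and using the lower bound on the densities gives $u^2\le C\eta u^{1-1/\nu}$, which is the claim. ∎

**Proof of Theorem S2.1.**

*Upper bound.* Let $b_k$ be the estimate of $r_k$ from the first two parts, clipped to $[-1,1]$, and put $F_k=b_kX_k$. Let $\hat r_k$ use the first and third parts. On the third part, define
$$\hat R(\lambda)=\mathbb P_n\Big(\sum_k\lambda_kF_k\Big)^2-2\sum_k\lambda_kb_k\hat r_k,$$
and write $\hat R_k$ for its value at the $k$th vertex of the simplex. Let $\hat\lambda$ minimize $\hat R(\lambda)+\sum_k\lambda_k\hat R_k$ over the simplex, and set $\hat\mu=\sum_k\hat\lambda_kF_k$. This is Q-aggregation (Dai, Rigollet and Zhang, 2012) with a separate cross-moment estimate for each candidate.

Let the index $*$ maximize $r_k^2$. Lemma 1 gives $ER(F_*)\le R_{\rm one}+C/n$. Condition on the first two parts, and change the signs of predictors so that all $b_k\ge0$. Put
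$$u_k=F_k-F_*,\qquad d_k=\|u_k\|,\qquad\eta_k=\|X_k-X_*\|,\qquad\underline b_k=\min(b_k,b_*).$$
Then $d_k^2=(b_k-b_*)^2+b_kb_*\eta_k^2$. We claim that for each fixed $\epsilon>0$ there is a random variable $\Xi$, with $E\Xi\le C_\epsilon\Delta_{n,p}$, such that
$$|b_k(\hat r_k-r_k)-b_*(\hat r_*-r_*)|\le\epsilon d_k^2+\Xi\quad\text{for all }k.\tag{S3.5}$$

Since $\nu\ge1$, we have $\epsilon_n^2\le n^{-(\nu+1)/(\nu+2)}\le C\Delta_{n,p}$. By Lemma 1, it therefore suffices to bound $\mathbb G(b_k\phi_k-b_*\phi_*)$. Put $G_k=\Phi_k(X_*)-\Phi_*(X_*)$. As $\Phi_k$ is Lipschitz,
$$\|b_k\phi_k-b_*\phi_*-\underline b_kG_k\|\le C(|b_k-b_*|+\underline b_k\eta_k)\le Cd_k.$$
By (S3.1), this difference contributes at most $\epsilon d_k^2+C_\epsilon\Gamma$, where $E\Gamma\le C(\log p)/n$.

The variable $G_k$ is a sum of three terms $WD(X_*)$, with $W\in\{1,\delta,\delta Y\}$ and $D\in C\mathcal H$. Lemma 4, applied to $Y$ and to $\delta$, gives $\|D\|_{L^2(\mathcal X_*)}\le C\eta_k^\alpha$. We bound $\mathbb GG_k$ in two ways, using $\underline b_k\eta_k^\alpha\le d_k^\alpha$ and Young's inequality in the form
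$$d^\alpha x\le\epsilon d^2+C_\epsilon(x^2)^{(\nu+1)/(\nu+2)}.$$

First, (S3.1) gives
$$\underline b_k|\mathbb GG_k|\le\epsilon d_k^2+C_\epsilon\Gamma^{(\nu+1)/(\nu+2)}+\Gamma.$$
By Jensen's inequality, the last two terms have total mean at most $C_\epsilon(\log p/n)^{(\nu+1)/(\nu+2)}$.

Second, let $\mathcal V_l$ consist of the piecewise polynomials of degree at most $\ell$ on $2^l$ equal subintervals of $\mathcal X_*$. Let $N_l$ be the supremum of $|\mathbb G\{Wv(X_*)\}|$ over the unit $L^2(\mathcal X_*)$ ball of $\mathcal V_l$. An orthonormal basis shows that $EN_l^2\le C2^l/n$. The projection of $D$ on $\mathcal V_l$ is uniformly within $C2^{-l\nu}$ of $D$. Telescoping these projections gives
$$|\mathbb G\{WD(X_*)\}|\le C\eta_k^\alpha N_{l_0}+C\sum_{l>l_0}2^{-l\nu}N_l.$$
Take $2^{l_0}\asymp n^{1/(2\nu+5)}$. Then both $(N_{l_0}^2)^{(\nu+1)/(\nu+2)}$ and the sum have mean at most $Cn^{-(2\nu+2)/(2\nu+5)}$. Using whichever of the two bounds has the smaller rate, and rescaling $\epsilon$, proves (S3.5).

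Now put $u=\sum_k\hat\lambda_ku_k$ and $\hat l_k=2\mathbb P_n(F_*u_k)-2(b_k\hat r_k-b_*\hat r_*)$, and let $l_k$ be the population version of $\hat l_k$. Then $R(\hat\mu)-R(F_*)=\sum_k\hat\lambda_kl_k+Pu^2$. Differentiating the criterion at $\hat\lambda$ toward the vertex $*$ gives
$$\sum_k\hat\lambda_k\hat l_k+\mathbb P_nu^2\le-\tfrac12\sum_k\hat\lambda_k\mathbb P_nu_k^2.$$
Consequently,
$$R(\hat\mu)-R(F_*)\le\sum_k\hat\lambda_k\big\{l_k-\hat l_k-\tfrac12\mathbb Gu_k^2-\tfrac12d_k^2\big\}-\sum_{j,k}\hat\lambda_j\hat\lambda_k\mathbb G(u_ju_k).$$
The functions $F_*u_k$ and $u_ju_k$ are bounded and have norm at most $Cd_k$. Apply (S3.1) to them, and use (S3.5). For small $\epsilon$, the term $-d_k^2/2$ absorbs all multiples of $\epsilon d_k^2$. What remains has mean at most $C\Delta_{n,p}$.

*Lower bound: construction.* Put $t=\lfloor\min\{\log_2(p-2),\,n^{1/(2\nu+5)}\}\rfloor\ge1$. For a large constant $C_0$, let $K$ be the least multiple of $t$ that is at least $C_0(n/t)^{1/(2\nu+4)}$. Since $t^{2\nu+5}\le n$, the number $K$ is at most twice this quantity. Set
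$$\kappa=\eta=1/(2\lceil K^{\nu+1}\rceil),\qquad\tau=\eta/K.$$

Divide $[0,1]$ into $K$ equal cells, and divide their indices into $t$ runs of equal length. We identify $\{-1,1\}^t$ with the vectors in $\{-1,1\}^K$ that are constant on each run. Enumerate these vectors as $\varsigma_k$, $k\le2^t$. The parameter $\sigma$ ranges over the same set.

For $a$ supported in one cell, define
$$a^\pm(x)=a(x)\pm a(x+1),\qquad\mathcal Ta(x)=2\sum_{l=0}^{1/(2\eta)-1}a\{x+(2l+1)\eta\}.$$
Then $\mathcal Ta$ is supported in $[-1,1]$. Telescoping, counting the nonzero terms and integrating give, respectively,
$$\nabla\mathcal Ta=a^-,\qquad\|\mathcal Ta\|_\infty\le\frac{2\|a\|_\infty}{K\eta},\qquad\int\mathcal Ta=\frac1\eta\int a.\tag{S3.6}$$

Let $\psi$ be smooth, nonzero, supported in $(1/4,3/4)$, symmetric about $1/2$ and bounded in absolute value by $1/2$. Put
$$\psi_j(x)=\psi(Kx-j+1),\qquad\rho_j=\nabla\psi_j,\qquad\chi_j=\rho_j/(K\eta).$$
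For large $C_0$, these functions and $\bar\psi_j$ are supported inside cell $j$, and $|\rho_j|\le1$. For a small constant $b$, define
$$a_j=\frac{3b\eta\bar\psi_j\rho_j}{36-\rho_j^2},\qquad z_j=-\mathcal T\Big(\frac{18Kb\eta\bar\psi_j}{36-\rho_j^2}\Big),\qquad y_j=\mathcal T\Big(\frac{K\tau\chi_j\rho_j}3\Big).$$
By (S3.6), $|z_j|\le b$ and $|y_j|\le C\eta$. Moreover, $\int y_j=(K\eta/3)\int\chi_j^2\ge c\eta$, because $K\int\chi_j^2\to\int\psi'^2$ as $K\eta\to0$.

Let $h$ be a smooth even density supported in $(-3,3)$ and equal to $1/8$ on $[-2,2]$. Draw $T$ uniformly from $\{0,1,2\}$, independently of $\delta$. Given $(T,\delta)$, generate a unit as follows, where $\Lambda$ again collects all the variables other than $\delta$ and $Y$.

- If $T=0$, let $U$ be uniform on $[-4,4]$, and set
$$E_\sigma(Y\mid\Lambda,\delta)=bU+\sum_j\{(2\delta-1)a_j^+(U)+\tau\sigma_j\chi_j^+(U)\}.$$
- If $T=1$, let $U\sim h$. Let $J$ index the cell containing $U$ or $U+1$, with $J=1$ if there is none. Let $V$ be a sign with mean $(1-\delta)\sum_j\psi_j^-(U)$. Set $E_\sigma(Y\mid\Lambda,\delta)=bU$.
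- If $T=2$, draw independently $U\sim h$, a uniform $J\in\{1,\dots,K\}$ and a fair sign $V$. Set
$$E_\sigma(Y\mid\Lambda,\delta)=bU+V\{(2\delta-1)z_J(U)+(1-\delta)\sigma_Jy_J(U)\}.$$

The predictors are $X_k=U$ if $T=0$, and $X_k=U+\eta V\varsigma_{kJ}$ otherwise.

*Verification of the assumptions.* Outside $[-1,1]$ we have $g_0=g_1$ and $w_0=w_1$. Fix $x$ in cell $j$, write $\varsigma=\varsigma_{kj}$, and put
$$Q=a_j+\frac{\varsigma\nabla z_j}K=-\frac{3b\varsigma\eta\bar\psi_j}{6+\varsigma\rho_j}.$$
Using (S3.4), (S3.6) and $\nabla(x\psi_j)=x\rho_j-\eta\bar\psi_j$, we find
$$24g_1=3,\qquad24g_0=3+\varsigma\rho_j,\qquad24w_1=3bx+\tau\sigma_j\chi_j+Q,$$
$$24w_0=(3+\varsigma\rho_j)bx+\tau\sigma_j\chi_j(1+\varsigma\rho_j/3)-Q-b\varsigma\eta\bar\psi_j.$$
The definition of $Q$ gives $-Q-b\varsigma\eta\bar\psi_j=Q(1+\varsigma\rho_j/3)$. Hence $w_0=(1+\varsigma\rho_j/3)w_1$, which is (S3.3). On the translate of the cell in $[-1,0]$, the same calculation holds with the signs of $\psi_j$ and $\rho_j$ reversed and $\chi_j$ unchanged.

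The $i$th derivatives of $\rho_j$, $\tau\chi_j$ and $Q$ are $O(K^{i-\nu})$, and different cells have disjoint supports. Also $g_d\ge1/24$ on $[-4,4]$, and near the endpoints $m_k(x)=bx$ and $\pi_k=1/2$. Thus $f_k$, $m_k$ and $\pi_k$ have bounded Hölder norms of order $\nu$.

The predictors are centered because $\int\psi_j^-=0$. Both $a_j$ and $\chi_j$ are odd about the center of their cell, so $E(Y\mid\delta)=0$. Finally, $\Pr(\delta=1\mid\Lambda)\in[2/5,2/3]$ and $|E(Y\mid\Lambda,\delta)|\le5b+C\eta$. So Assumptions S1 and S2 and (S3.2) hold for small $b$ and large $C_0$.

*The regret.* Lemma 3 applies with $\mu^\circ=bU$ and
$$B_i=\sum_{j\in\text{run }i}\big\{1_{\{T=0\}}\tau\chi_j^+(U)+1_{\{T=2,\,J=j\}}Vy_j(U)/2\big\}.$$
For the predictor with $\varsigma_k=\sigma$,
$$E(Y-bX_k)^2-E(Y-\mu^\circ)^2=\frac23b^2\eta^2-\frac{b\eta}{24K}\sum_j\int y_j\le-b^2\eta^2,$$
once $b$ is fixed small enough. Since $n\tau^2/t\le C_0^{-2\nu-4}$, the Bayes regret is at least $b^2\eta^2/2$ for large $C_0$. By Lemma 2, the minimax regret is at least
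$$c\eta^2\ge c(t/n)^{(\nu+1)/(\nu+2)}.$$
By the choice of $t$, this has the order of the first term of $\Delta_{n,p}$.

The second term comes from the classical argument (Tsybakov, 2003). Take independent standardized uniform predictors and an independent fair $\delta$. Let $Y=\pm1$ have mean $\beta X_k$, where $k$ is uniformly random and $\beta^2=c(\log p)/n$. These laws satisfy Assumptions S1–S3 and have $R_{\rm one}=0$. If $\varpi$ is the posterior distribution of $k$, the Bayes regret is $\beta^2(1-E\sum_k\varpi_k^2)$. Fano's inequality gives
$$E\sum_k\varpi_k^2\le E\max_k\varpi_k\le\frac{Cn\beta^2+\log2}{\log p}\le\frac34$$
for small $c$. The minimax regret is therefore also at least $c(\log p)/n$. ∎
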